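# The Price of Label-Free Training for Inverse Operator Networks: Sharp Rates for Darcy Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed inverse operator networks are trained on measurements alone, and stability estimates are used to argue that labels are unnecessary. We determine what dropping the labels costs. The unknown has an arbitrary, unknown prior on a compact class, the measurements carry Gaussian white noise of a fixed level, and the target is the minimizer of the supervised population loss. Consider Darcy flow in a smooth domain of dimension $d\ge2$, with a smooth positive source and uniformly positive permeabilities in a ball of $W^{r,\infty}$, $r\ge2$ an integer. We prove that the minimax excess risk from $N$ unlabeled and $m$ labeled pressure fields is, up to constants,
$$\frac1{m+1}\Big(\frac{\log\log T}{\log T}\Big)^{2r},\qquad T=16+\frac N{m+1}.$$
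Thus, in the worst case over priors, every label-free method needs exponentially many samples, although the problem is Hölder stable. The proof shows that label-free learning is governed by a stability estimate for ensembles of unknowns, and that the best degree-$n$ polynomial approximation of the Darcy inverse operator has error of exact order $n^{-r}$. We also treat noise-free data at random sensors. There, no finite number of sensors per sample lets unlabeled data match supervised training for every prior.

## 1 Introduction

Operator learning replaces repeated numerical solves by a single trained map between function spaces (Lu et al., 2021). For an inverse problem, this map sends a measurement to an unknown source or coefficient (Molinaro et al., 2023). Supervised training needs the true unknown behind each training measurement, and this is rarely available.

Cho & Son (2025) proposed Physics-Informed Deep Inverse Operator Networks (PI-DIONs), which replace these labels by the PDE residual. They support the method with stability estimates for single instances, and expect their analysis to extend to other problems that have such estimates. In their experiments, removing the labels changes the relative error from 1.04% to 1.03% for a reaction-diffusion source, from 5.64% to 8.05% for a Helmholtz source, and from 3.45% to 8.10% for a Darcy permeability. They suggest that a suitable stability estimate and loss would improve the Darcy result.

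Exact and complete data determine the unknown of an injective problem one instance at a time. With noise or sparse sensors, the best reconstruction also depends on the distribution of the unknown. Labels reveal this distribution and the PDE does not, so the question is how well unlabeled measurements can reveal it. Tachella & Davies (2026, Section 5.6) raise the same question in imaging, together with the trade-off between a few labels and many measurements. Akyildiz et al. (2025) give algorithms for fitting priors to indirect data.

In statistical terms this is an empirical Bayes problem (Robbins, 1956). For a scalar normal mean the rates are nearly parametric (Jiang & Zhang, 2009; Polyanskiy & Wu, 2021; Chen & Wu, 2026), while non-analytic functions of the mean are much harder (Chen et al., 2025). The closest work is Kang et al. (2026). For a scalar mean, they link the excess risk to polynomial approximation and obtain the rate $(\log\log N/\log N)^{2\beta}$ for the worst $\beta$-Hölder function. In our problem the mean is infinite-dimensional, the function is fixed by a PDE, and labels may be present.

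For Darcy flow, single instances are well studied. Hölder stability is known (Bonito et al., 2017), and so are polynomial rates for estimating one permeability (Nickl et al., 2020; see also Liu et al., 2026). The forward operator is holomorphic and is well approximated by polynomials (Cohen et al., 2011). We show that the inverse operator behaves very differently, and that this decides the value of labels. Our contributions are as follows.

- At a fixed noise level, we bound the label-free minimax risk of a general inverse problem from both sides by one ensemble stability modulus (Theorem 1). The upper bound assumes polynomially decaying Kolmogorov widths.
- For Darcy flow under the assumptions in the abstract, we find the exact order of polynomial approximation of the inverse operator (Theorem 2). We then find the minimax risk, up to constants, for all $N$ and $m$ (Theorem 3). The lower bounds also cover the domain and source used by Cho and Son.
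- For noise-free Darcy data at $L$ random sensors per sample, we show that unlimited unlabeled data leave a positive worst-case excess risk, lying between two powers of $L$ (Theorem 4).

## 2 Inverse Operator Networks With and Without Labels

Let $X$ and $H$ be real separable Hilbert spaces with norms $\|\cdot\|$ and $|\cdot|$. Let $\mathcal S\subset X$ be compact with at least two points, and let $\mathcal F:\mathcal S\to H$ be a known continuous forward operator. An unknown $s$ is drawn from a prior $\nu$ on $\mathcal S$, and we measure
$$Y=u+\xi,\qquad u=\mathcal F(s),$$
where $\xi$ is Gaussian white noise on $H$. Any fixed noise level is absorbed into the norm of $H$. Fix $R\ge1$ bounding $\|s\|$ and $|u|$. Constants $c,C>0$ may depend on the problem and the noise level, but not on priors or sample sizes. We write $\nu(g)=\int g\,d\nu$.

Let $\mathbb P_\nu$ be the law of $Y$, and let $\nu_y$ be the posterior. The supervised population loss $\mathbb E\|B(Y)-s\|^2$ is minimized by the Bayes operator $B_\nu(y)=\nu_y(s)$. The excess risk of an operator $B$ is
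$$\mathcal E_\nu(B)=\int\|B-B_\nu\|^2\,d\mathbb P_\nu .$$
The training set consists of $N$ unlabeled measurements and $m$ labeled pairs $(Y,s)$, all independent. We study
$$\mathcal R(N,m)=\inf_{\widehat B}\ \sup_\nu\ \mathbb E\,\mathcal E_\nu(\widehat B).$$
The infimum runs over all learning rules, so a lower bound applies to every architecture, loss and optimizer.

Our upper bounds for $\mathcal R$ are attained by a branch–trunk network. Its trunk consists of $s_1,\dots,s_W\in\mathcal S$ and their states $u_h=\mathcal F(s_h)$, and its branch is one softmax layer:
$$\widehat B(y)=\sum_{h=1}^W b_h(y)s_h,\qquad b(y)=\operatorname{softmax}\big(\langle u_h,y\rangle-\tfrac12|u_h|^2\big)_{h\le W}.\tag{1}$$
This is the Bayes operator of the uniform measure $\widehat\nu$ on the trunk. To train it, define the Hilbert-valued features
$$\Phi_t(u)=\big((t^n/n!)^{1/2}u^{\otimes n}\big)_{n\ge0},\qquad \Psi(s)=(s,1)\otimes\Phi_3(u).$$
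Note that $\langle\Phi_t(u),\Phi_t(u')\rangle=e^{t\langle u,u'\rangle}$. Let $\Theta$ be $\Psi$ or $\Phi_6\circ\mathcal F$. Given an estimate $\widehat\Theta$ of $\nu(\Theta)$, we minimize $|\widehat\nu(\Theta)-\widehat\Theta|$ over the trunk. Comparing the minimizer with $W$ independent draws from $\nu$ gives
$$|(\widehat\nu-\nu)(\Theta)|\le2|\widehat\Theta-\nu(\Theta)|+CW^{-1/2}.\tag{2}$$

## 3 Extending Stability Estimates to Ensembles

We first identify the stability estimate that controls label-free learning, and then compare it with the usual one. All proofs are in Appendix A.

### 3.1 Ensemble stability

**Informal statement.** Unlabeled data reveal the moments of the state $u$. The inverse operator can be learned from them to the extent that these moments determine the *mean* of the unknown.

For a signed measure $\lambda$ on $\mathcal S$, put $\|\lambda\|_t=|\lambda(\Phi_t\circ\mathcal F)|$. This is a kernel discrepancy in the sense of Gretton et al. (2012). The single-instance and ensemble moduli are
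$$\omega(\delta)=\sup\{\|s-s'\|:|\mathcal Fs-\mathcal Fs'|\le\delta\},$$
$$\overline\omega(\delta)=\sup\{\|\nu(s)-\nu'(s)\|:\|\nu-\nu'\|_3\le\delta\}.$$
The use of such moduli for minimax rates goes back to Donoho & Liu (1991). We say that the problem has *width exponent* $\beta>0$ if, for every $D\ge1$, the set $\mathcal F(\mathcal S)$ lies within distance $CD^{-\beta}$ of a subspace of dimension at most $D$.

**Theorem 1.** *For all $N,m\ge0$:*

*(i) $\mathcal R(0,m)\asymp 1/(m+1)$.*

*(ii) $\displaystyle\mathcal R(N,m)\ge\frac c{m+1}\,\overline\omega\Big(\big(1+\tfrac N{m+1}\big)^{-1/2}\Big)^2$.*

*(iii) If the problem has width exponent $\beta$, $0<a<2\beta/(2\beta+1)$ and $N\ge1$, then $\mathcal R(N,0)\le C_a\,\overline\omega(N^{-a/2})^2$.*

Under the width condition, then, label-free learning has a polynomial rate if and only if $\overline\omega$ is Hölder at zero.

### 3.2 Comparison with single-instance stability

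**Proposition 1.**

*(a) If $\mathcal S$ is convex and $\mathcal F$ is the restriction of a continuous affine map, then $\overline\omega\le\omega$.*

*(b) If the problem has a width exponent and $\omega(\delta)\le C\delta^\theta$ with $0<\theta\le1$, then $\overline\omega(\delta)\le C(\log1/\delta)^{-c}$ for small $\delta$.*

*(c) Let $s_t$, $t\in[-1,1]$, be a continuous curve in $\mathcal S$ with $\mathcal F(s_t)$ affine in $t$. If $\mathcal R(N,0)=O(N^{-c})$ for some $c>0$, then $t\mapsto\langle\phi,s_t\rangle$ extends to an entire function for every $\phi\in X$.*

Given the width condition, Hölder stability therefore yields a polynomial rate in the affine case and a logarithmic rate in general. Darcy flow will show that the logarithm cannot be removed.

## 4 Benchmark Problems

### 4.1 Reaction-diffusion and Helmholtz equations: Unknown source

Both source problems of Cho and Son are affine. We record their rates for comparison.

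Consider $\partial_tu-\Delta u=s(x)g(t)$ in a smooth bounded domain, with zero initial and Dirichlet data and a known $g$ lying between two positive constants. The measurement is $u(\cdot,1)$. In the Dirichlet eigenbasis, $\mathcal F$ is diagonal with entries of order $1/\lambda_j$. On the ball $\sum_j\lambda_j^rs_j^2\le1$, Weyl's law gives $\beta=(r+2)/d$, and Hölder's inequality gives $\omega(\delta)\le C\delta^{r/(r+2)}$.

Next consider $-\Delta u+u=s$ in $(0,1)^2$, with zero Neumann data, measured on $\Omega_m=(0.2,0.8)^2$. Let $\mathcal S$ be the analytic class $|D^\alpha s|\le\rho_1\alpha!\rho_2^{-|\alpha|}$. Interior regularity gives a width exponent. For a difference of two sources and a cutoff $\chi$ in $\Omega_m$,
$$\int\chi s^2=\int u\,(1-\Delta)(\chi s)\le C\|u\|_{L^2(\Omega_m)}.$$
Analytic functions with uniform bounds propagate smallness from a ball with a Hölder exponent (Vessella, 1999). Hence $\omega(\delta)\le C\delta^\theta$.

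In both cases, Theorem 1 and Proposition 1(a) give $\mathcal R(N,0)=O(N^{-c})$.

### 4.2 Darcy flow: Unknown permeability

Let $u_\sigma\in H_0^1(\Omega)$ solve $-\nabla\cdot(\sigma\nabla u)=f$. We take $X=H=L^2(\Omega)$, $\mathcal F(\sigma)=u_\sigma$, and
$$\mathcal S=\{\sigma:\|\sigma\|_{W^{r,\infty}(\Omega)}\le M,\ \sigma\ge1/M\},$$
where $r\ge2$ is an integer and $M>1$. We use two sets of assumptions.

- **(D0)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain whose boundary is smooth near some point. The source $f\in C^\infty(\overline\Omega)$ is nonnegative and not identically zero.
- **(D1)** In addition, $\partial\Omega$ is smooth and $f>0$ on $\overline\Omega$.

The unit square with $f=100x(1-x)y(1-y)$ satisfies (D0). Under (D1), the pressures are bounded in $H^2$, so $\beta=2/d$ is a width exponent. The problem is then Hölder stable, by Bonito et al. (2017, Corollary 3.8) and interpolation.

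A *polynomial* on $H$ with values in a Banach space is a finite sum
$$P(u)=\sum_iz_i\langle g_{i,1},u\rangle\cdots\langle g_{i,n_i},u\rangle,\qquad|g_{i,j}|\le1.$$
Its degree is $\max_in_i$ and its *size* is $\sum_i\|z_i\|$. Size is subadditive and submultiplicative.

**Theorem 2 (polynomial approximation of the inverse operator).** *Let $n\ge2$.*

*(i) Under (D1), there is a polynomial $P_n$ of degree at most $n$ and size at most $n^{Cn}$ such that*
$$\sup_{\sigma\in\mathcal S}\|P_n(u_\sigma)-\sigma\|\le Cn^{-r}.$$

*(ii) Under (D0), there are priors $\nu,\nu'$ with $\nu(u^{\otimes j})=\nu'(u^{\otimes j})$ for all $j\le n$ and $\|\nu(\sigma)-\nu'(\sigma)\|\ge cn^{-r}$. In particular, every polynomial of degree at most $n$ has worst-case error at least $cn^{-r}/2$.*

The exponent does not depend on $d$. It reflects the fact that $\sigma$ solves a transport equation along $\nabla u$. A smooth change of the pressure moves the streamlines, and with them an oscillation of $\sigma$ of frequency $k$ and amplitude $k^{-r}$. Following this motion takes a polynomial of degree about $k$.

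Our main result follows.

**Theorem 3 (the value of labels).** *Under (D1), for all $N,m\ge0$ and $T=16+N/(m+1)$,*
$$\mathcal R(N,m)\asymp\frac1{m+1}\Big(\frac{\log\log T}{\log T}\Big)^{2r}.$$
*The lower bound holds under (D0). The upper bound is attained by the network (1) with $W=N+m+1$.*

For small $\varepsilon$, an excess risk of $\varepsilon^2$ requires $m\asymp\varepsilon^{-2}$ labels when there are no unlabeled data. Without labels it requires
$$\log N\asymp\varepsilon^{-1/r}\log(1/\varepsilon).$$
Polynomially many unlabeled samples reduce the number of labels needed by only a polylogarithmic factor.

**Remark 1.** No amount of smoothness restores a polynomial rate. Suppose a compact, uniformly elliptic class contains $\sigma_0/(1+\eta t)$ for all $|t|\le1$, where $0<\eta<1$. The pressures $(1+\eta t)u_{\sigma_0}$ are affine in $t$, while the permeabilities have a pole. By Proposition 1(c), $\mathcal R(N,0)$ is not $O(N^{-c})$ for any $c>0$.

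### 4.3 Variable inputs without noise

Cho and Son also consider sensors that change from sample to sample. Let a training sample be $(x_l,u(x_l))_{l\le L}$, with exact values and independent uniform locations. We give the learner the exact law of such a sample, which represents unlimited unlabeled data. It must then predict the unknown from a new sample with $L_0$ sensors, where $1\le L_0\le L$. Let $\mathcal R_{\rm sen}(L_0,L)$ be the minimax excess risk over the Bayes operator for this task.

For an injective affine problem on a convex class, one extra sensor suffices. Predicting it from the others gives $\mathbb E[u\mid\text{data}]=\mathcal F(\mathbb E[s\mid\text{data}])$, which is the principle of masked training (Batson & Royer, 2019). For Darcy flow, no finite number of sensors suffices.

**Theorem 4.** *Under (D0), $\mathcal R_{\rm sen}(L_0,L)\ge cL^{-4r(r+3)}$. Under (D1), $\mathcal R_{\rm sen}(L_0,L)\le C(L-L_0)^{-2r}$ whenever $L\ge L_0+2$.*

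## 5 Discussion

Single-instance stability does not decide whether labels can be dropped. All three benchmarks are Hölder stable in the settings above. Yet the source problems are learned without labels at polynomial rates, and the Darcy problem only at a logarithmic rate. In our model, no better stability estimate or physics-informed loss can close this gap.

The results have four limitations.

- They concern the worst prior, and we do not track how the constants depend on the noise level. They do not predict the errors in any particular noise-free experiment with Gaussian random fields.
- The Darcy upper bounds need (D1), so only the lower bounds are proved on the square.
- The two exponents in Theorem 4 do not match.
- We make no claim about the cost of training the network (1).

## A Proof of Theorems

### A.1 Preliminaries

Let $\gamma$ be the law of $\xi$, and put $e_u(y)=\exp(\langle u,y\rangle-|u|^2/2)$. Then $\mathbb P_\nu$ has $\gamma$-density $p_\nu=\nu(e_u)$, and $d\nu_y=e_u(y)\,d\nu/p_\nu(y)$. Since $\int e_ue_{u'}\,d\gamma=e^{\langle u,u'\rangle}$, Jensen's inequality gives
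$$\int p_\nu^2\,d\gamma\le e^{R^2},\qquad\int p_\nu^{-2}\,d\gamma\le e^{3R^2}.\tag{3}$$

We use two facts from Janson (1997).

- The Ornstein–Uhlenbeck operator with parameter $1/\sqrt3$ maps $e_{\sqrt3u}$ to $e_u$ and is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$. Being positive, it is also a contraction for Hilbert-valued functions.
- For $A\in H^{\otimes n}$, the multiple Wiener integral $I_n(A)$ satisfies $\int I_n(A)e_u\,d\gamma=\langle A,u^{\otimes n}\rangle$ and $\|I_n(A)\|_{L^4}^2\le3^nn!|A|^2$.

With (3) and Cauchy–Schwarz, the second fact gives
$$\mathbb E\,I_n(A)(Y)=\langle A,\nu(u^{\otimes n})\rangle,\qquad\mathbb E\,I_n(A)(Y)^2\le C3^nn!|A|^2.\tag{4}$$

**Lemma 1.** *Let $g$ be a continuous Hilbert-valued function on $\mathcal S$, and let $\lambda=\nu'-\nu$. Then $\chi^2(\mathbb P_{\nu'}|\mathbb P_\nu)\le C\|\lambda\|_3^2$, and*
$$\int\|\nu'_y(g)-\nu_y(g)\|^2\,d\mathbb P_\nu\le C\big(|\lambda(g\otimes\Phi_3)|^2+\|g\|_\infty^2\|\lambda\|_3^2\big).$$

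*Proof.* Put $F_g=\lambda(g\,e_u)$. The first fact gives
$$\|F_g\|_{L^4}\le\|\lambda(g\,e_{\sqrt3u})\|_{L^2}=|\lambda(g\otimes\Phi_3)|.$$
By (3) and Cauchy–Schwarz,
$$\int\|F_g\|^2p_\nu^{-1}\,d\gamma\le C|\lambda(g\otimes\Phi_3)|^2.$$
The case $g=1$ is the first claim. The second follows from the identity $p_\nu\,(\nu'_y(g)-\nu_y(g))=F_g-\nu'_y(g)F_1$. ∎

The choices $g=s$ and $g=\Phi_3$ give
$$\mathcal E_\nu(B_{\nu'})\le C|\lambda(\Psi)|^2,\qquad\int\|\nu'_y-\nu_y\|_3^2\,d\mathbb P_\nu\le C\|\lambda\|_6^2.\tag{5}$$

We also use moment matching, as in Lepski et al. (1999) and Cai & Low (2011). Let $g$ be continuous on a compact set, and let $V$ be a finite-dimensional space of continuous functions containing the constants. By the Hahn–Banach and Riesz theorems, there are probability measures $\mu,\mu'$ that agree on $V$ and satisfy
$$\mu(g)-\mu'(g)=2\operatorname{dist}_\infty(g,V).\tag{6}$$
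If $\nu(u^{\otimes j})=\nu'(u^{\otimes j})$ for all $j\le n$, and $n$ is large, then
$$\|\nu-\nu'\|_3^2\le4\sum_{j>n}\frac{(3R^2)^j}{j!}\le n^{-n/2}.\tag{7}$$

### A.2 Proof of Theorem 1

**Lower bounds.** Given priors $\nu,\nu'$ and $0<\alpha\le1/2$, set
$$\nu_\pm=\tfrac{1\pm\alpha}2\nu+\tfrac{1\mp\alpha}2\nu'.$$
Then $\nu_+-\nu_-=\alpha(\nu-\nu')$ and $\chi^2(\nu_+|\nu_-)\le8\alpha^2$. Let $B_\pm$ and $p_\pm$ be the corresponding Bayes operators and densities, and put
$$\Sigma=\int\|B_+-B_-\|\min(p_+,p_-)\,d\gamma.$$
By Cauchy–Schwarz, every $B$ satisfies $\mathcal E_{\nu_+}(B)+\mathcal E_{\nu_-}(B)\ge\Sigma^2/2$. Suppose that
$$N\alpha^2\|\nu-\nu'\|_3^2+m\alpha^2\le C.\tag{8}$$
By Lemma 1, the two laws of the training set then have bounded $\chi^2$ divergence. Their overlap is therefore at least $\frac12(1+\chi^2)^{-1}\ge c$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). Hence $\mathcal R(N,m)\ge c\Sigma^2$.

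First take point masses at $s_0\ne s_1$, with states $u_0,u_1$, and let $\alpha=\frac12(N+m+1)^{-1/2}$. Then (8) holds. A direct computation gives
$$\|B_+-B_-\|=\alpha\|s_1-s_0\|\frac{e_{u_0}e_{u_1}}{p_+p_-}.$$
Since $p_\pm\le\max(e_{u_0},e_{u_1})$, we obtain $\Sigma\ge\alpha\|s_1-s_0\|\int\min(e_{u_0},e_{u_1})\,d\gamma$. Thus
$$\mathcal R(N,m)\ge c/(N+m+1).\tag{9}$$

Now let $\delta^2=(m+1)/(N+m+1)$. If $\overline\omega(\delta)\le4R\delta$, then (ii) follows from (9). Otherwise choose $\nu,\nu'$ with $\|\nu-\nu'\|_3\le\delta$ and $\|\nu(s)-\nu'(s)\|\ge\overline\omega(\delta)/2$. Take $\alpha=\frac12(m+1)^{-1/2}$, so that (8) holds. We have
$$\nu_\pm(s)=\int B_\pm p_\pm\,d\gamma,\qquad\|B_\pm\|\le R,\qquad\int|p_+-p_-|\,d\gamma\le\alpha\|\nu-\nu'\|_1\le\alpha\delta.$$
Therefore
$$\Sigma\ge\|\nu_+(s)-\nu_-(s)\|-R\alpha\delta\ge\alpha\,\overline\omega(\delta)/4,$$
which proves (ii).

**Part (i).** The lower bound is (9). For $m\ge1$, apply (5) with $\nu'$ the empirical measure of the labels, for which $\mathbb E|\lambda(\Psi)|^2\le C/m$. The case $m=0$ is trivial.

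**Part (iii).** Orthogonalizing the approximating spaces of dimensions $2^j$ gives mutually orthogonal projections $\Pi_j$, $j\ge0$, of rank at most $2^j$. On $\mathcal F(\mathcal S)$ they satisfy $u=\sum_j\Pi_ju$ and $|\Pi_ju|\le C2^{-\beta j}$.

For $n\ge1$, split $\nu(u^{\otimes n})$ into the orthogonal blocks $\nu(\Pi_{j_1}u\otimes\dots\otimes\Pi_{j_n}u)$, and put $J=\sum_ij_i$. Estimating a block by zero has squared error at most $C^n2^{-2\beta J}$. Estimating its coordinates by sample means of the statistics in (4) has mean squared error at most $C^nn!2^J/N$. We use the option with the smaller bound, which costs at most
$$C^n(n!/N)^a\,2^{(a-2\beta(1-a))J}.$$
The exponent of $2$ is negative, so the sum over blocks is at most $C^n(n!/N)^a$. Multiplying by $6^n/n!$ and summing over $n$, we estimate $\nu(\Phi_6)$ with mean squared error at most $C\delta^2$, where $\delta=N^{-a/2}$. By (2) with $W=N$,
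$$\mathbb E\|\widehat\nu-\nu\|_6^2\le C\delta^2.$$

Moving one prior toward the other along a segment shows that $\overline\omega(x)\le(1+x/\delta)\,\overline\omega(\delta)$. Applying this to the two posteriors gives
$$\|B_{\widehat\nu}(y)-B_\nu(y)\|\le\big(1+\|\widehat\nu_y-\nu_y\|_3/\delta\big)\,\overline\omega(\delta).$$
Square, integrate, and use (5). ∎

### A.3 Proof of Proposition 1

(a) The barycenters $\nu(s)$ and $\nu'(s)$ lie in $\mathcal S$. Their images differ by $|\nu(u)-\nu'(u)|\le\|\nu-\nu'\|_3$.

(b) For a unit vector $\phi$, extend $u\mapsto\langle\phi,\mathcal F^{-1}u\rangle$ to a bounded $\theta$-Hölder function on $H$. Projecting $u$ onto a $D$-dimensional approximating space changes its value by at most $CD^{-\beta\theta}$.

On $[-R,R]^D$, take the tensor Bernstein polynomial of degree $n=\lceil D^{1+2\beta}\rceil$ in each variable. It has error at most $C(D/n)^{\theta/2}\le CD^{-\beta\theta}$, total degree $nD$, and size at most $C2^{nD}$. Since $|\lambda(u^{\otimes j})|\le\sqrt{j!}\,\|\lambda\|_3$, we get
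$$\overline\omega(\delta)\le CD^{-\beta\theta}+C2^{nD}\sqrt{(nD)!}\;\delta.$$
Take $D\asymp(\log1/\delta)^{1/(3+2\beta)}$.

(c) For a unit vector $\phi$, let $E_n$ be the best uniform error in approximating $\langle\phi,s_t\rangle$ by polynomials of degree $n$. Push the measures of (6) forward along the curve. Their state moments agree up to order $n$, so (7) gives $2E_n\le\overline\omega(n^{-n/4})$.

By Theorem 1(ii), the hypothesis implies $\overline\omega(\delta)\le C\delta^c$. Hence $E_n^{1/n}\to0$. By Bernstein's theorem, this characterizes restrictions of entire functions (DeVore & Lorentz, 1993, Chapter 7). ∎

### A.4 Proof of Theorem 2(i)

We solve the transport equation for $\sigma$ by an iteration whose steps are polynomial in $u$. Throughout, $\|\cdot\|$ is the $L^2(\Omega)$ norm.

By Schauder theory, the pressures $u=u_\sigma$ are bounded in $C^{2,1/2}(\overline\Omega)$ and form a compact subset of $C^2(\overline\Omega)$. Hopf's lemma and compactness give
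$$c_0\operatorname{dist}(x,\partial\Omega)\le u(x)\le C_0\operatorname{dist}(x,\partial\Omega).$$
The equation gives $-\Delta u\ge c-C|\nabla u|$. So for a fixed large $\Lambda$ we have the condition of Richter (1981) in the form
$$\Lambda|\nabla u|^2-\Delta u\ge c.\tag{10}$$

Let $V_k$ be $H_0^1(\Omega)$ with squared norm $\|v\|^2+k^{-2}\|\nabla v\|^2$. For a bounded vector field $F$, define $S_k[F]:L^2\to V_k^*$ by
$$\langle S_k[F]\phi,v\rangle=\int\phi\,F\cdot\nabla v.$$
Then $\|S_k[F]\|\le k\|F\|_\infty$ and $S_k[\nabla u_\sigma]\sigma=f$. Define a self-adjoint operator $0\le Q_k\le I$ on $L^2$ by
$$\langle Q_k\phi,\phi\rangle=\inf_{\phi=\phi_0+\phi_1}\big(\|\phi_0\|^2+k^{-2r}\|\phi_1\|_{H^r}^2\big).$$
The right side is the square of a quotient Hilbert norm, so it is a quadratic form. For $\sigma\in\mathcal S$,
$$\|Q_k\sigma\|\le\langle Q_k\sigma,\sigma\rangle^{1/2}\le Ck^{-r}.$$

**Lemma 2.** *For $k\ge k_0$, $\sigma\in\mathcal S$ and $\phi\in L^2$,*
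$$\|\phi\|\le C\big(\|S_k[\nabla u_\sigma]\phi\|+\langle Q_k\phi,\phi\rangle^{1/2}\big).$$

*Proof.* Write $F=\nabla u$ and $S=S_k[F]$. Fix a splitting $\phi=\phi_0+\phi_1$, and put $E=\|\phi_0\|+k^{-1}\|\phi_1\|_{H^1}$. Let $J$ be convolution with a standard even mollifier $\varrho_k$ supported in the ball of radius $1/k$. On $\Omega_k=\{\operatorname{dist}(\cdot,\partial\Omega)\ge2/k\}$,
$$\|J\phi-\phi\|_{L^2(\Omega_k)}\le CE.$$

Following DiPerna & Lions (1989), consider the commutator $\mathcal K\phi=\nabla\cdot J(\phi F)-\nabla\cdot(FJ\phi)$ on $\Omega_k$. Its kernel is
$$(F(x')-F(x))\cdot\nabla\varrho_k(x-x')-\Delta u(x)\varrho_k(x-x').$$
This kernel is bounded by $Ck^d$ and supported in $|x-x'|\le1/k$. Its integral in $x'$ is $J\Delta u-\Delta u=O(k^{-1/2})$. Writing $\phi_1(x')=\phi_1(x)+(\phi_1(x')-\phi_1(x))$, we obtain
$$\|\mathcal K\phi\|_{L^2(\Omega_k)}\le C(E+k^{-1/2}\|\phi\|).\tag{11}$$

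Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,2C_0]$ and to $1$ on $[3C_0,\infty)$. The weight $w=e^{\Lambda u}\chi(ku)$ is bounded and supported in $\Omega_k$. By (10),
$$\nabla w\cdot F-w\Delta u\ge c\,\chi(ku).$$
Moreover, $\chi(ku)=1$ outside a boundary layer $\Gamma$ of width $C/k$.

The test function $v=J(wJ\phi)$ has compact support in $\Omega$, and $\|v\|_{V_k}\le C\|\phi\|$. Integration by parts gives
$$\langle S\phi,v\rangle=\frac12\int(J\phi)^2(\nabla w\cdot F-w\Delta u)-\int w\,J\phi\,\mathcal K\phi.$$
Together with (11), this yields
$$\|\phi\|_{L^2(\Omega\setminus\Gamma)}^2\le C\|\phi\|\big(\|S\phi\|+E+k^{-1/2}\|\phi\|\big)+CE^2.$$
In the layer, the trace inequality on surfaces parallel to $\partial\Omega$ gives
$$\|\phi_1\|_{L^2(\Gamma)}^2\le Ck^{-1}\|\phi_1\|\,\|\phi_1\|_{H^1}\le C(\|\phi\|+E)E.$$
Adding these bounds and $\|\phi_0\|^2\le E^2$, we get $\|\phi\|\le C(\|S\phi\|+E)$ for large $k$.

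Finally, for every $\eta>0$, interpolation gives
$$k^{-1}\|\phi_1\|_{H^1}\le\eta(\|\phi\|+\|\phi_0\|)+C_\eta k^{-r}\|\phi_1\|_{H^r}.$$
Absorb the term $\eta\|\phi\|$ and take the infimum over splittings. ∎

**Discretizing the gradient.** Let $K=2^jk_0$ and $h=K^{-r-2}$. Partition $\Omega$ into $O(h^{-d})$ sets, each within distance $Ch$ of a ball of radius $h$ contained in $\Omega$. On each set, let $\nabla_hu$ be a smooth average of $\nabla u$ over that ball, written by integration by parts as a linear functional of $u\in L^2$. Then $\nabla_h$ is an $L^\infty$-valued polynomial of degree one and size at most $K^C$, and
$$\|\nabla_hu_\sigma-\nabla u_\sigma\|_\infty\le Ch.$$

For $k=k_0,2k_0,\dots,K$, put
$$S_k=S_k[\nabla_hu],\qquad A_k=S_k^*S_k+Q_k.$$
The operator $A_k$ is a polynomial in $u$ of degree two and size at most $K^C$. At $u=u_\sigma$ we have $\|S_k-S_k[\nabla u]\|\le Ckh$. After enlarging $k_0$, Lemma 2 places the spectrum of $A_k$ in a fixed interval $I_k=[c,Ck^2]$. Also,
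$$\|A_k\sigma-S_k^*f\|\le Ck^2h+\|Q_k\sigma\|\le Ck^{-r}.\tag{12}$$

**The iteration.** We use a cascadic scheme, in the spirit of Bornemann & Deuflhard (1996). A rescaled Chebyshev polynomial $\pi_k$ of degree at most $Ck$ satisfies $\pi_k(0)=1$ and $|\pi_k|\le2^{-r-1}$ on $I_k$. Its roots lie in $I_k$, so the absolute values of its coefficients sum to at most $C^k$. Write $\pi_k(x)=1-xq_k(x)$, so that $|q_k|\le C$ on $I_k$.

Starting from $P^{(k_0/2)}=0$, define
$$P^{(k)}=\pi_k(A_k)P^{(k/2)}+q_k(A_k)S_k^*f.$$
At $u=u_\sigma$,
$$\sigma-P^{(k)}=\pi_k(A_k)(\sigma-P^{(k/2)})+q_k(A_k)(A_k\sigma-S_k^*f).$$
By (12), the quantity $\varepsilon_k=k^r\|\sigma-P^{(k)}\|$ obeys $\varepsilon_k\le\varepsilon_{k/2}/2+C$, and so it stays bounded.

Level $k$ adds at most $Ck$ to the degree and multiplies the bound on the size by at most $K^{Ck}$. Hence $P^{(K)}$ has degree at most $CK$, size at most $K^{CK}$, and error at most $CK^{-r}$. Take the largest $K$ with $CK\le n$. If there is none, take $P_n=0$. ∎

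### A.5 Proof of Theorem 2(ii)

**Prescribing the pressure.** Let $u_*$ be the pressure for $\sigma\equiv1$. Near a smooth boundary point, $u_*$ is smooth, and $\nabla u_*\ne0$ by Hopf's lemma. Following its gradient lines gives coordinates $0\le z\le1$ and $\zeta\in\mathbb R^{d-1}$, $|\zeta|\le1$, on a box adjacent to the boundary. Here $z=1-u_*/c$ for a small constant $c$, and $\zeta$ is constant along gradient lines. Thus $\{z=1\}\subset\partial\Omega$ and $\nabla z\cdot\nabla\zeta_j=0$.

Let $v$ be smooth, compactly supported in $\{0<z<1,\ |\zeta|<1/2\}$, and small in $C^{r+2}$. Put $u=u_*+v$ and solve
$$\nabla u\cdot\nabla h+h\Delta u=-\Delta v,\qquad h|_{z=0}=0.$$
Since $\nabla u\cdot\nabla z\le-c$, the characteristics can be parametrized by $z$. They satisfy
$$\frac{d\zeta_j}{dz}=\frac{\nabla v\cdot\nabla\zeta_j}{\nabla u\cdot\nabla z}.\tag{13}$$
They cross the box and leave the set $\{|\zeta|\ge1/2\}$ invariant. The solution $h$ vanishes on this set and near $z=0$, so it extends smoothly by zero to $\Omega$. Differentiating the equation and using Gronwall's inequality gives $\|h\|_{C^r}\le C\|v\|_{C^{r+2}}$. Hence $\sigma[v]:=1+h$ belongs to $\mathcal S$, and its pressure is exactly $u_*+v$.

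**Two perturbations.** Fix a cutoff $\chi(\zeta)\ge0$, supported in $|\zeta|<1/2$ and equal to one on $|\zeta|\le1/4$. Fix a nonzero $\chi_1\ge0$ in $C_c^\infty(0,1/2)$. For a small fixed $\eta>0$, put
$$v_k=\eta k^{-r-2}\chi_1(z)\chi(\zeta)\sin(k\zeta_1),\qquad w_\vartheta=\vartheta(z)\chi(\zeta)\zeta_1,$$
where $k\ge1$ is real, $\vartheta\in C_c^\infty(1/2,3/4)$ and $\|\vartheta\|_{C^{r+2}}\le\eta$. Both perturbations are $O(\eta)$ in $C^{r+2}$. The first creates an oscillation in $\sigma$, and the second deflects it downstream.

**Lemma 3.** *There are $c_1,C_1,\kappa,k_1>0$ with the following property. For each $k\ge k_1$ there is $\phi_k$ with $\|\phi_k\|\le1$ such that*
$$g(\vartheta)=k^r\big\langle\phi_k,\ \sigma[w_\vartheta+v_k]-\sigma[w_\vartheta]\big\rangle$$
*satisfies $|g(\vartheta)|\le C_1$ and $|g(0)|\le c_1/4$. Moreover, $g(\vartheta)\ge c_1$ whenever $\vartheta\ge0$ and $\int\vartheta=\kappa/k$.*

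*Proof.* The difference $\rho=\sigma[w_\vartheta+v_k]-\sigma[w_\vartheta]$ vanishes at $z=0$ and solves
$$\nabla\cdot\big(\rho\nabla(u_*+w_\vartheta)\big)=-\nabla\cdot\big(\sigma[w_\vartheta+v_k]\nabla v_k\big).$$
The right side is $O(k^{-r})$. So $\rho=O(k^{-r})$, which bounds $g$.

The right side is supported in $z<1/2$, where $w_\vartheta=0$ and $\sigma[w_\vartheta]=1$. In that region, $\sigma[w_\vartheta+v_k]=1+O(k^{-r})$ and its gradient is bounded. The right side therefore equals
$$\eta k^{-r}\chi_1\chi|\nabla\zeta_1|^2\sin(k\zeta_1)+O(k^{-r-1}).$$
For $z\le1/2$, the coordinate $\zeta$ is constant along the characteristics of $u_*+w_\vartheta$. Integrating along them gives
$$\rho=k^{-r}a\sin(k\ell)+O(k^{-r-1})\qquad\text{for }z\ge1/2.$$
Here $\ell(x)$ is the initial value of $\zeta_1$ on the characteristic through $x$. The functions $a$ and $\ell$ do not depend on $k$. They are bounded in $C^1$ and $C^2$ respectively, and $\|\ell-\zeta_1\|_{C^1}\le C\eta$, uniformly in $\vartheta$.

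Let $U=\{3/4<z<1,\ |\zeta|<1/8\}$. For small $\eta$, the characteristics through $U$ stay in $|\zeta|\le1/4$. Hence $a$ has a fixed sign on $U$, and $|a|\ge c$ there. Along these characteristics, (13) reads
$$\frac{d\zeta_1}{dz}=\frac{\vartheta|\nabla\zeta_1|^2}{\nabla u\cdot\nabla z}.$$
For $\vartheta\ge0$ it follows that
$$c\int\vartheta\le\ell-\zeta_1\le C\int\vartheta\qquad\text{on }U.\tag{14}$$

Take $\phi_k=\psi\cos(k\zeta_1)$, where $\psi\in C_c^\infty(U)$ has norm one and the sign of $a$. The term with phase $k(\ell+\zeta_1)$ is $O(1/k)$, by one integration by parts in $\zeta_1$. Thus
$$g(\vartheta)=\frac12\int\psi\,a\sin\big(k(\ell-\zeta_1)\big)\,dx+O(1/k).$$
For $\vartheta=0$ the integral vanishes. If $\int\vartheta=\kappa/k$ and $\kappa$ is a small constant, (14) places the phase in an interval $[c,1]$. The integral is then bounded below by a positive constant. ∎

**Matching moments.** Fix a nonzero admissible $\vartheta_0\ge0$, and put $g(t)=g(t\vartheta_0)$ for $|t|\le1$. Lemma 3 gives $g(t_k)\ge c_1$ at $t_k=\kappa/(k\int\vartheta_0)$.

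Suppose that a polynomial $P$ of degree at most $n$ is within $c_1/4$ of $g$ on $[-1,1]$. Then $P(t_k)-P(0)\ge c_1/4$. On the other hand, Bernstein's inequality gives $|P'|\le2n(C_1+c_1)$ on $[-1/2,1/2]$. These bounds are incompatible when $k=C_2n$ and $C_2$ is large.

For this $k$, (6) provides probability measures $\mu,\mu'$ on $[-1,1]$ that agree on polynomials of degree $n$ and satisfy $\mu(g)-\mu'(g)\ge c_1/2$. Let $b\in\{0,1\}$ be a fair coin, and consider the permeability $\sigma[tw_{\vartheta_0}+bv_k]$. We define two priors.

- Under $\nu$, draw $t$ from $\mu$ if $b=1$, and from $\mu'$ if $b=0$.
- Under $\nu'$, exchange the roles of $\mu$ and $\mu'$.

For each $b$, the pressure is affine in $t$. So the pressure moments of $\nu$ and $\nu'$ agree up to order $n$. Moreover,
$$\langle\phi_k,\nu(\sigma)-\nu'(\sigma)\rangle=\tfrac12k^{-r}\big(\mu(g)-\mu'(g)\big)\ge\tfrac14c_1k^{-r}.\tag{15}$$
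This proves the first claim. A polynomial of degree at most $n$ has the same mean under both priors, which proves the second. ∎

### A.6 Proof of Theorem 3

**Lower bound.** Theorem 2(ii) and (7) give $\overline\omega(n^{-n/4})\ge cn^{-r}$ for large $n$. Choose $n\asymp\log T/\log\log T$ large enough that
$$n^{-n/4}\le T^{-1/2}\le\big(1+\tfrac N{m+1}\big)^{-1/2},$$
and apply Theorem 1(ii).

**Upper bound.** We estimate a polynomial part of $\Psi$ from the unlabeled data and the remainder from the labels. This is a control variate, as in Angelopoulos et al. (2023).

Let $n\ge2$. By the width condition, there is an orthogonal projection $\Pi$ of rank at most $n^C$ with $|u-\Pi u|\le Cn^{-r}$ on $\mathcal F(\mathcal S)$. Let $\Phi_3^{\le n}$ be $\Phi_3$ truncated at order $n$, and put
$$\Psi_n(u)=(P_n(u),1)\otimes\Phi_3^{\le n}(\Pi u).$$
This polynomial has degree at most $2n$ and size at most $n^{Cn}$. On the ball of radius $R$, the map $\Phi_3$ is Lipschitz, and its tail beyond order $n$ is at most $Cn^{-r}$. So Theorem 2(i) gives
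$$\sup_{\sigma\in\mathcal S}|\Psi(\sigma)-\Psi_n(u_\sigma)|\le Cn^{-r}.$$

Replace each monomial of $\Psi_n$ by its multiple Wiener integral. By (4) and Minkowski's inequality, the resulting statistic $Z(Y)$ has mean $\nu(\Psi_n)$ and second moment at most $n^{Cn}$. With labels $\sigma_1,\dots,\sigma_m$, define
$$\widehat\Psi=\frac1N\sum_{i=1}^NZ(Y_i)+\frac1m\sum_{j=1}^m\big(\Psi(\sigma_j)-\Psi_n(u_{\sigma_j})\big),$$
omitting the second sum if $m=0$. Then
$$\mathbb E|\widehat\Psi-\nu(\Psi)|^2\le\frac{n^{Cn}}N+\frac{Cn^{-2r}}{m+1}.$$

For large $T$, take $n=\lfloor c\log T/\log\log T\rfloor$, with $c$ so small that $n^{Cn+2r}\le N/(m+1)$. The right side is then at most $Cn^{-2r}/(m+1)$.

For bounded $T$, let $\widehat\Psi$ be the average of $\Psi$ over the labels, or zero if $m=0$. Its mean squared error is at most $C/(m+1)$.

In both cases, train the network with $\Theta=\Psi$ and $W=N+m+1$. By (2) and (5), its expected excess risk is at most
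$$C\,\mathbb E|\widehat\Psi-\nu(\Psi)|^2+C/W.$$
Since $W=(m+1)(T-15)$, the last term is also within the claimed bound. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Let $\mathcal D$ denote the first $L_0$ locations and readings. For $j\le L-L_0$,
$$\mathbb E\Big[\prod_{i\le j}\int_\Omega g_iu\ \Big|\ \mathcal D\Big]=|\Omega|^j\,\mathbb E\Big[\prod_{i\le j}g_i(x_{L_0+i})\,u(x_{L_0+i})\ \Big|\ \mathcal D\Big].$$
The law of a training sample therefore determines $\mathbb E[P_{L-L_0}(u)\mid\mathcal D]$. By Theorem 2(i), this is within $C(L-L_0)^{-r}$ of $\mathbb E[\sigma\mid\mathcal D]$.

**Lower bound.** We use the duality between polynomial degree and indistinguishability (Bogdanov et al., 2016). Choose $n$ disjointly supported translates $\vartheta_1,\dots,\vartheta_n\ge0$ of one bump in $(1/2,3/4)$, with width of order $1/n$ and height $cn^{-r-2}$. For $\tau\in\{0,1\}^n$, the profile $\vartheta_\tau=\sum_i\tau_i\vartheta_i$ is admissible. Set
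$$k=\kappa\Big/\int\vartheta_1\asymp n^{r+3}.$$
By Lemma 3, the function $g(\tau)=g(\vartheta_\tau)$ is bounded by $C_1$. It is at most $c_1/4$ at the origin and at least $c_1$ at every unit vector.

Suppose that a multilinear polynomial of degree at most $L$ is within $c_1/4$ of $g$. Averaging it over $\{\sum_i\tau_i=j\}$ gives a univariate polynomial $P(j)$ of degree at most $L$. It satisfies $|P|\le C_1+c_1$ on $\{0,\dots,n\}$ and $P(1)-P(0)\ge c_1/4$.

We use the following consequence of Markov's inequality (Nisan & Szegedy, 1994). If $|P|\le A$ on $\{0,\dots,n\}$ and $|P'|\ge b$ somewhere in $[0,n]$, then $\deg P\ge\sqrt{bn/(b+2A)}$. Hence $L\ge c\sqrt n$, which fails when $n=CL^2$ and $C$ is large.

For this $n$, (6) gives measures $\mu,\mu'$ on $\{0,1\}^n$ that have the same marginals on any $L$ coordinates and satisfy $\mu(g)-\mu'(g)\ge c_1/2$. Define $\nu,\nu'$ from a fair coin $b$ as in Appendix A.5, using the permeabilities $\sigma[w_{\vartheta_\tau}+bv_k]$.

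The supports of the $w_{\vartheta_i}$ are disjoint. So the pressure at any $L$ points depends only on $b$ and on at most $L$ coordinates of $\tau$. The training law and the test law are therefore the same under $\nu$ and $\nu'$, and the learner returns the same operator $B$ for both.

The two Bayes operators have means $\nu(\sigma)$ and $\nu'(\sigma)$ under the common test law. By Jensen's inequality and the computation in (15),
$$\mathcal E_\nu(B)+\mathcal E_{\nu'}(B)\ge\tfrac12\|\nu(\sigma)-\nu'(\sigma)\|^2\ge ck^{-2r}\ge cL^{-4r(r+3)}.\qquad∎$$
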